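# Tight Closure Algorithms for Octagonal Constraints with Unary Congruences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tight closure of a system of octagonal (UTVPI) constraints lists the best bound that the system implies on each expression $\pm x\pm y$. Bagnara, Hill and Zaffanella showed how to compute it in $O(n^3)$ operations when all $n$ variables range over $\mathbb Z$. We extend their theorem to systems with integer data in which each variable is either rational or confined to a residue class of its own. When the moduli are harmonic, that is, totally ordered by divisibility, we give a formula for the tight closure and evaluate it in $O(Ln^3)$ arithmetic operations. Here $L\le n$ is the number of distinct moduli, the rational variables counting as one more. In particular, mixed integer-rational systems can be closed in $O(n^3)$ operations. For arbitrary moduli with least common multiple $D$ we obtain $O(Dn^3)$. The best earlier bounds we know of for dense systems are $O(n^6\log(nD))$ and $O(Dn^5\log(nD))$, respectively, and they cover integer difference constraints only.

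## 1 Introduction

An *octagonal constraint* is an inequality $ax+by\le d$ with $a,b\in\{-1,0,1\}$, and a *unary congruence* is a condition $x\equiv r\pmod m$. Each class is the basis of a standard abstract domain [14, 5]. The two occur together in the analysis of strided accesses and tiled loops, where the moduli are often *harmonic*: of any two, one divides the other [15]. Some restriction on the moduli is to be expected, since satisfiability is NP-hard when they are arbitrary numbers written in binary [4, 15].

An analyzer needs more than a satisfiability test. To compare two systems, or to find the least octagon containing both, it needs the best implied bound on every expression $\pm x\pm y$. These bounds form the *tight closure*.

In 1994, Jaffar et al. gave an incremental closure algorithm for integer variables, which costs $O(n^4)$ on dense systems [7]. In 2005, Lahiri and Musuvathi decided satisfiability in cubic time and outlined a cubic closure algorithm [10]. In 2007, Bagnara, Hill and Zaffanella proved that one shortest-path closure and one quadratic pass suffice [2]. They proposed the combination with congruences as future work. Subsequent papers gave incremental algorithms and shorter proofs [16, 3, 17]. For polynomially bounded weights, the theorem of [2] now yields a subcubic bound, thanks to the shortest-path algorithm of Alman and Vassilevska Williams [1].

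Less is known when the variables have different ranges. Leiserson and Saxe decided the satisfiability of difference constraints with both integer and continuous variables [11], but Jourdan reported that no efficient closure algorithm was known for such mixed octagons [9, Sect. 3.5].

The closest work is that of Pitchanathan, Cohen, Zinenko and Grosser [15]. They describe the efficient combination of UTVPI constraints with congruences as an open problem, and they treat the case of integer *difference* constraints. Let $D$ be the least common multiple of the moduli. On dense systems, their satisfiability tests cost $O(n^4)$ for harmonic moduli and $O(Dn^3)$ in general. Each bound is then tightened by a binary search that makes $O(\log(nD))$ tests. The whole closure thus costs $O(n^6\log(nD))$ and $O(Dn^5\log(nD))$, respectively. Their normal form also strengthens the congruences, which we leave as given.

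In this paper we allow all octagonal constraints with integer data, together with unary congruences and rational variables. We prove the following.

- For harmonic moduli, satisfiability takes $O(n^3)$ operations and tight closure takes $O(Ln^3)$, where $L\le n$ is the number of distinct moduli, the rational variables counting as one more (Theorem 2). When all moduli are 1, the statement reduces to Theorems 2 and 3 of [2].
- For arbitrary moduli, tight closure takes $O(Dn^3)$ operations (Theorem 1).
- For fixed $D$, a constant number of all-pairs shortest-path computations suffices (Theorem 3). In contrast, a truly subcubic algorithm for the two moduli $1$ and $D\le n$ would give one for the 3-Orthogonal Vectors problem (Theorem 4).

On dense systems, therefore, all the implied bounds are obtained within the cost stated in [15] for one satisfiability test. We do not lower the exponent in the purely integer case, which already contains all-pairs shortest paths.

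Section 2 fixes the notation and removes the residues and the rational variables. Section 3 treats arbitrary moduli and Section 4 harmonic ones. Section 5 concludes.

## 2 Preliminaries

Let $\mathbb Z_\infty:=\mathbb Z\cup\{+\infty\}$. For a positive integer $m$ we write $\lfloor t\rfloor_m:=m\lfloor t/m\rfloor$ and $t\bmod m:=t-\lfloor t\rfloor_m$, with $\lfloor+\infty\rfloor_m:=+\infty$. An *operation* is a comparison, addition, subtraction, multiplication or integer division. Remark 1 bounds the numbers involved.

We use the usual encoding of octagonal constraints [14, 2]. Given variables $v_0,\dots,v_{n-1}$, let $\mathcal N:=\{0,\dots,2n-1\}$, and put $x_{2k}:=v_k$ and $x_{2k+1}:=-v_k$. For $i\in\mathcal N$, let $\bar\imath$ be the other node of the same variable. A constraint on two variables is written both as $x_i-x_j\le d$ and as $x_{\bar\jmath}-x_{\bar\imath}\le d$. A bound $x_i\le d$ is written as $x_i-x_{\bar\imath}\le 2d$. All right-hand sides, residues and moduli are integers, and an ordinary integer variable has modulus 1.

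Rational variables are removed by a half-integrality argument of a familiar kind (compare [6]).

**Lemma 1.** *Restricting the rational variables to $\frac12\mathbb Z$ changes neither the satisfiability of the system nor the supremum of any $x_i-x_j$ over its solutions.*

*Proof.* For $\theta\in[0,1)$ let $\varphi_\theta(t):=(\lfloor t+\theta\rfloor+\lceil t-\theta\rceil)/2$. This map is nondecreasing and odd, fixes the integers, and commutes with integer translations. Applied to each coordinate, it therefore sends a solution $x$ to a half-integral solution. Since $\int_0^1\varphi_\theta(t)\,d\theta=t$, some $\theta$ satisfies $\varphi_\theta(x_i)-\varphi_\theta(x_j)\ge x_i-x_j$. ∎

If rational variables are present, we apply the lemma and double all variables and data. The rational variables acquire modulus 1, and every other modulus $m$ becomes $2m$. This preserves harmonicity, adds one modulus, and at most doubles the least common multiple. We then translate each variable so that its residue is zero. Both changes are easily undone on the output, so it is enough to study the following objects.

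**Definition 1. (Strided octagonal graph.)** A *strided octagonal graph* is a triple $G=(\mathcal N,w,m)$, where $w\colon\mathcal N\times\mathcal N\to\mathbb Z_\infty$ and the $m_i$ are positive integers, such that for all $i,j\in\mathcal N$
$$w(i,j)=w(\bar\jmath,\bar\imath),\qquad w(i,i)\le0,\qquad m_i=m_{\bar\imath}.$$
We write $D$ for the least common multiple of the $m_i$, $L$ for the number of distinct $m_i$, and $W$ for the largest absolute value of a finite weight.

**Definition 2. (Potentials and solutions.)** A *potential* of $G$ is a vector $y\in\mathbb Z^{\mathcal N}$ with $y_i\in m_i\mathbb Z$ and $y_i-y_j\le w(i,j)$ for all $i,j$. Its *mirror* $y^\dagger$ is given by $y^\dagger_i:=-y_{\bar\imath}$. A *solution* is a potential that equals its mirror, and $G$ is *satisfiable* if it has one.

**Definition 3. (Tight closure.)** The *tight closure* of a satisfiable graph $G$ is the weight function
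$$w^{\mathrm T}(i,j):=\sup\{\,x_i-x_j\mid x\text{ is a solution of }G\,\}.$$
The tight closure of an unsatisfiable graph is $\bot$.

Two graphs with the same moduli have the same solutions exactly when their tight closures coincide.

## 3 Strided Octagonal Graphs

Adding the same multiple of $D$ to all coordinates of a potential gives another potential. Hence, if $G$ has a potential, the *transfer functions*
$$F_{ij}(t):=\sup\{\,y_i\mid y\text{ is a potential and }y_j\le t\,\}\qquad(t\in\mathbb Z)$$
take values in $\mathbb Z_\infty$ and satisfy $F_{ij}(t+D)=F_{ij}(t)+D$. In this case we also define
$$u_i:=\sup\{\,\min(y_i,y_i^\dagger)\mid y\text{ is a potential}\,\}=\sup\{\,t\in\mathbb Z\mid t\le F_{i\bar\imath}(-t)\,\}.\tag{1}$$
The two expressions agree because $t\le\min(y_i,y_i^\dagger)$ means that $y_i\ge t$ and $y_{\bar\imath}\le-t$. All these suprema are over sets of integers, so they are attained when finite.

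**Theorem 1.** *Let $G$ be a strided octagonal graph with arbitrary moduli.*

*(a) $G$ is satisfiable if and only if it has a potential and $u_i+u_{\bar\imath}\ge0$ for all $i\in\mathcal N$.*

*(b) If $G$ is satisfiable then, for all $i,j\in\mathcal N$,*
$$w^{\mathrm T}(i,j)=\max_{0\le t<D}\Bigl(\min\bigl\{F_{ij}(t),\ u_i+\lfloor t+u_{\bar\jmath}\rfloor_D\bigr\}-t\Bigr).\tag{2}$$

*(c) The tight closure of $G$ can be computed in $O(Dn^3)$ operations.*

Informally, the link between a variable and its negation may be ignored while the transfer functions are computed. As in [2], a single correction afterwards restores it.

The proof uses two lemmas. The first rests on closure under the median, a standard tool for binary constraints [8].

**Lemma 2.** *Suppose that $G$ has a potential.*

*(a) If $u_i+u_{\bar\imath}\ge0$ for all $i$, then $G$ is satisfiable.*

*(b) Let $G$ be satisfiable, $i,j\in\mathcal N$ and $z,t\in\mathbb Z$. There is a solution with $x_i\ge z$ and $x_j\le t$ if and only if $z\le u_i$, $-t\le u_{\bar\jmath}$ and $z\le F_{ij}(t)$.*

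*Proof.* The potentials are closed under coordinatewise minimum $\wedge$ and maximum $\vee$, and hence under the coordinatewise median. They are also closed under mirroring, since
$$y_i^\dagger-y_j^\dagger=y_{\bar\jmath}-y_{\bar\imath}\le w(\bar\jmath,\bar\imath)=w(i,j).$$
Mirroring exchanges $\wedge$ with $\vee$ and commutes with the median. For potentials $y$ and $y'$, define the potential $y\diamond y':=\operatorname{med}(y,y^\dagger,y')$. Then
$$(y\diamond y')^\dagger=y\diamond y'^\dagger.\tag{3}$$

(a) Call $y$ *balanced at $i$* if $y_i=y_i^\dagger$. By (3), if either $y$ or $y'$ is balanced at $i$, then so is $y\diamond y'$. It is thus enough to find, for each $i$, a potential balanced at $i$: combining these with $\diamond$ gives a solution.

Choose an integer $s$ with $-u_{\bar\imath}\le s\le u_i$. By (1), applied to $\bar\imath$ and to $i$, there are potentials $y$ and $y'$ with
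$$\max(y_i,y_i^\dagger)\le s\le\min(y'_i,y'^\dagger_i).$$
Both $y\diamond y'$ and $y\diamond y'^\dagger$ have $i$-th coordinate $\max(y_i,y_i^\dagger)$. By (3), $y\diamond y'$ is balanced at $i$.

(b) The three conditions are necessary by the definitions of $u$ and $F$. Suppose that they hold, and let $x^0$ be any solution. Take a potential $y'$ with $\min(y'_i,y'^\dagger_i)\ge z$. By (3), $x':=y'\diamond x^0$ is a solution, and $x'_i\ge z$. The same argument at $\bar\jmath$ gives a solution $x''$ with $x''_j\le t$. Finally, take a potential $y$ with $y_i\ge z$ and $y_j\le t$. Consider the following potential and its mirror:
$$
\begin{aligned}
x&:=(x'\wedge y)\vee(x''\wedge y^\dagger)\vee(x'\wedge x''),\\
x^\dagger&\phantom{:}=(x'\vee y^\dagger)\wedge(x''\vee y)\wedge(x'\vee x'').
\end{aligned}
$$
At a node $k$ with $x'_k\ge x''_k$, both equal $\operatorname{med}(x'_k,x''_k,y_k)$. At any other node, both equal $\operatorname{med}(x'_k,x''_k,y_k^\dagger)$. Thus $x$ is a solution. Moreover, $x_i\ge\min(x'_i,y_i)\ge z$ and $x_j=x_j^\dagger\le\max(x''_j,y_j)\le t$. ∎

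The second lemma runs the Floyd–Warshall scheme with functions as arc weights. For other generalized weights in abstract domains, see [13].

**Lemma 3.** *In $O(Dn^3)$ operations one can decide whether $G$ has a potential and, if it does, compute $F_{ij}(t)$ for all $i,j\in\mathcal N$ and $0\le t<D$.*

*Proof.* Let $\mathcal F$ be the set of nondecreasing maps $f\colon\mathbb Z\to\mathbb Z_\infty$ with $f(t+D)=f(t)+D$, extended by $f(+\infty):=+\infty$. Such a map is stored as a table of $D$ values. The set $\mathcal F$ is closed under pointwise minimum and composition, and each costs $O(D)$ operations.

Put $f^0_{pq}(t):=\lfloor t+w(p,q)\rfloor_{m_p}$. Since $w(p,p)\le0$, an integer vector $y$ is a potential exactly when $y_p\le f^0_{pq}(y_q)$ for all $p,q$. For $k=0,\dots,2n-1$, form the $D$-periodic set
$$A_k:=\{\,s\in\mathbb Z\mid s\le f^k_{kk}(s)\,\},$$
and stop if it is empty. Otherwise let $\gamma_k(t):=\max\{s\in A_k\mid s\le t\}$. This map belongs to $\mathcal F$ and can be tabulated in $O(D)$ operations. For all $p,q$, set
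$$f^{k+1}_{pq}:=\min\bigl(f^k_{pq},\ f^k_{pk}\circ\gamma_k\circ f^k_{kq}\bigr).$$
The total cost is $O(Dn^3)$.

By induction, every potential satisfies $y_p\le f^k_{pq}(y_q)$ for all $p,q$. Indeed, these inequalities give $y_k\in A_k$, hence $y_k\le\gamma_k(f^k_{kq}(y_q))$, and hence the inequalities for $k+1$. So if a potential exists, the procedure does not stop early and $F_{ij}\le f^{2n}_{ij}$.

Conversely, suppose that no $A_k$ is empty, and let $z,t\in\mathbb Z$ satisfy $z\le f^{2n}_{ij}(t)$. We choose $y_{2n-1},\dots,y_0$ in this order. At stage $k$, the *sources* are $(j,t)$ and the pairs $(h,y_h)$ with $h\ge k$. The *targets* are $(i,z)$ and the same pairs $(h,y_h)$. We maintain the invariant
$$\zeta\le f^k_{pq}(\eta)\quad\text{for every target }(p,\zeta)\text{ and every source }(q,\eta),$$
which holds for $k=2n$.

To pass from $k+1$ to $k$, let $\sigma$ be the minimum of $f^k_{kq}(\eta)$ over the sources of stage $k+1$. If $\sigma$ is finite, set $y_k:=\gamma_k(\sigma)$. The invariant, applied to a minimizing source, gives $\zeta\le f^k_{pk}(y_k)$ for every old target. If $\sigma=+\infty$, any sufficiently large $y_k\in A_k$ has this property. In both cases $y_k\le\sigma$ and $y_k\in A_k$. Together with $f^{k+1}\le f^k$, this gives the invariant for $k$.

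At stage $0$, the vector $y$ is a potential with $z\le f^0_{ii}(y_i)\le y_i$ and $y_j\le f^0_{jj}(t)\le t$. Hence a potential exists and $F_{ij}=f^{2n}_{ij}$. ∎

*Proof (of Theorem 1).* A solution $x$ gives $u_i\ge x_i$ and $u_{\bar\imath}\ge-x_i$. Together with Lemma 2(a), this proves (a).

For (b), let $\lambda\in\mathbb Z$. We have $w^{\mathrm T}(i,j)\ge\lambda$ exactly when, for some $t\in\mathbb Z$, some solution has $x_i\ge t+\lambda$ and $x_j\le t$. By Lemma 2(b), this means that some $t$ satisfies
$$F_{ij}(t)-t\ge\lambda\qquad\text{and}\qquad-u_{\bar\jmath}\le t\le u_i-\lambda.$$
The first condition depends only on the class of $t$ modulo $D$. That class has a member satisfying the second condition if and only if
$$u_i+\lfloor t+u_{\bar\jmath}\rfloor_D-t\ge\lambda.$$
Indeed, both statements are true if $u_i$ or $u_{\bar\jmath}$ is infinite. Otherwise, the least member of the class that is at least $-u_{\bar\jmath}$ is $t-\lfloor t+u_{\bar\jmath}\rfloor_D$. This proves (2).

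For (c), apply Lemma 3. Write $t=s-r$ in (1), with $s\in D\mathbb Z$ and $0\le r<D$. The condition on $t$ becomes $2s\le F_{i\bar\imath}(r)+r$, so
$$u_i=\max_{0\le r<D}\bigl(\lfloor(F_{i\bar\imath}(r)+r)/2\rfloor_D-r\bigr).$$
The test in (a) and the evaluation of (2) then take $O(Dn^2)$ operations. ∎

## 4 Harmonic Octagonal Graphs

The factor $D$ in Theorem 1 can be exponential in the size of the input. We now remove it when the moduli form a chain.

**Definition 4. (Harmonic graph.)** A strided octagonal graph is *harmonic* if its moduli are totally ordered by divisibility. We then number the variables so that $m_0\mid m_1\mid\dots\mid m_{2n-1}$, and we write $\mu_1<\dots<\mu_L=D$ for the distinct moduli.

For a harmonic graph, $L\le\min(n,\,1+\log_2D)$.

**Definition 5. (Rounded closure.)** The *rounded closure* of a harmonic graph is $w^\star:=w_{2n}$, where $w_0:=w$ and, for $k=0,\dots,2n-1$,
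$$
\begin{aligned}
w'_k(p,q)&:=\begin{cases}\lfloor w_k(p,q)\rfloor_{m_k},&\text{if }p,q\ge k,\\ w_k(p,q),&\text{otherwise;}\end{cases}\\
w_{k+1}(p,q)&:=\min\bigl\{w'_k(p,q),\ w'_k(p,k)+w'_k(k,q)\bigr\}.
\end{aligned}
$$

The halving step of [2] is replaced by the function
$$\tau_m(a,b):=\sup_{s\in m\mathbb Z}\min(a+s,\ b-s).$$
Its value is $+\infty$ if $a$ or $b$ is infinite. Otherwise it equals $\max(a+s_0,\ b-s_0-m)$, where $s_0:=\lfloor(b-a)/2\rfloor_m$. This follows by treating the cases $s\le(b-a)/2$ and $s>(b-a)/2$ separately.

**Theorem 2.** *Let $G$ be a harmonic graph. It has a potential if and only if $w^\star(k,k)\ge0$ for all $k$. In that case*
$$u_i=\min_{k\in\mathcal N}\tau_{m_k}\bigl(w^\star(i,k),\,w^\star(k,\bar\imath)\bigr),\tag{4}$$
*and $G$ is satisfiable if and only if $u_i+u_{\bar\imath}\ge0$ for all $i$.*

*If $G$ is satisfiable, introduce an extra index $o$ with $m_o:=D$, $w^\star(i,o):=u_i$ and $w^\star(o,j):=u_{\bar\jmath}$. Then, for all $i,j\in\mathcal N$,*
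$$w^{\mathrm T}(i,j)=\max_{t\in\mathbb Z}\ \min_{k\in\mathcal N\cup\{o\}}\Bigl(w^\star(i,k)+\lfloor t+w^\star(k,j)\rfloor_{m_k}-t\Bigr).\tag{5}$$

*Satisfiability can be decided in $O(n^3)$ operations, and the tight closure can be computed in $O(Ln^3)$ operations.*

When all moduli are 1, $w^\star$ is the shortest-path closure and (4) reads $u_i=\lfloor w^\star(i,\bar\imath)/2\rfloor$. The variable $t$ cancels in (5), which becomes
$$w^{\mathrm T}(i,j)=\min\bigl\{w^\star(i,j),\ \lfloor w^\star(i,\bar\imath)/2\rfloor+\lfloor w^\star(\bar\jmath,j)/2\rfloor\bigr\}.$$
This is the formula of [2, Theorem 2], and the satisfiability test is that of [2, Theorem 3]. A system with both integer and rational variables has moduli 1 and 2 after the reduction of Section 2, so it too is closed in $O(n^3)$ operations.

In general, the maximum and the minimum in (5) cannot be exchanged. Following an example of [15], let $x,y\in\mathbb Z$ and $p,q\in2\mathbb Z$ satisfy
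$$x\le p+1,\qquad p\le y,\qquad x\le q,\qquad q\le y+1.$$
Each of the two paths, taken alone, gives only $x-y\le1$. Their terms in (5) are $1+\lfloor t\rfloor_2-t$ and $\lfloor t+1\rfloor_2-t$. One of these vanishes for every $t$, so in fact $x-y\le0$.

Figure 1 summarizes the algorithm.

```
function harmonic_tight_closure(w, m)
  { Rounded closure: O(n^3) }
  for k := 0 to 2n-1 do
    for all p, q >= k do w[p,q] := m[k] * floor(w[p,q] / m[k]);
    for all p, q simultaneously do
      w[p,q] := min(w[p,q], w[p,k] + w[k,q]);
  if w[k,k] < 0 for some k then return bottom;

  { Unary bounds: O(n^2) }
  for all i do u[i] := min over k of tau(m[k], w[i,k], w[k,bar(i)]);
  if u[i] + u[bar(i)] < 0 for some i then return bottom;

  { Evaluation of (5): O(L n^3) }
  m[o] := D;
  for all i do w[i,o] := u[i], w[o,i] := u[bar(i)];
  for all j do
    preprocess column j of w as in Lemma 5;
    for all i do compute wT[i,j] by the sweeps of Lemma 5;
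  return wT;
```

**Fig. 1.** An $O(Ln^3)$ tight closure algorithm for harmonic graphs.

The proof again uses two lemmas. The first shows that each transfer function is a minimum of $2n$ terms, each with a single rounding. Its proof builds on the observation that variables can be eliminated exactly in order of increasing modulus [15, Lemma 16]. Call a weight function $c\colon\mathcal N\times\mathcal N\to\mathbb Z_\infty$ *valid* if $y_p-y_q\le c(p,q)$ for all potentials $y$ and all $p,q$.

**Lemma 4.** *Let $G$ be harmonic. Then $w^\star$ is valid. If $c$ is valid and $c\le w^\star$, then $G$ has a potential if and only if $c(k,k)\ge0$ for all $k$, and in that case*
$$F_{ij}(t)=\min_{k\in\mathcal N}\bigl(c(i,k)+\lfloor t+c(k,j)\rfloor_{m_k}\bigr).\tag{6}$$

*Proof.* If $y$ is a potential and $p,q\ge k$, then $m_k$ divides $y_p-y_q$. Hence both steps of Definition 5 preserve validity.

If a potential exists, validity gives $c(k,k)\ge0$. A potential with $y_j\le t$ satisfies $y_k\le\lfloor t+c(k,j)\rfloor_{m_k}$ and $y_i\le c(i,k)+y_k$. This proves the inequality $\le$ in (6).

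Now suppose that $c(k,k)\ge0$ for all $k$. Fix $i,j,t$, and let $z$ be any integer not exceeding the right-hand side of (6). It remains to construct a potential with $y_i\ge z$ and $y_j\le t$. We choose $y_k\in m_k\mathbb Z$ for $k=2n-1,\dots,0$, so that for all $h,h'\ge k$
$$y_h-y_{h'}\le w_k(h,h'),\qquad z-y_h\le w_k(i,h),\qquad y_h-t\le w_k(h,j).\tag{7}$$

Assume (7) for $k+1$; it is vacuous when $k+1=2n$. We have $c\le w_{k+1}\le w'_k\le w_k$, and in particular $w_k(k,k)\ge0$. It therefore suffices to find a multiple $y_k$ of $m_k$ that respects the following bounds, where $h,h'>k$ and infinite bounds are ignored:
$$
\begin{array}{lll}
\text{lower bounds:}&\alpha_h:=y_h-w'_k(h,k),&\alpha:=z-w'_k(i,k);\\[2pt]
\text{upper bounds:}&\beta_{h'}:=y_{h'}+w'_k(k,h'),&\beta:=\lfloor t+w'_k(k,j)\rfloor_{m_k}.
\end{array}
$$
By harmonicity and the definition of $w'_k$, all these bounds except possibly $\alpha$ are multiples of $m_k$. Each lower bound is at most each upper bound:

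- $\alpha_h\le\beta_{h'}$, because $y_h-y_{h'}\le w_{k+1}(h,h')\le w'_k(h,k)+w'_k(k,h')$.
- $\alpha\le\beta_{h'}$, because $z-y_{h'}\le w_{k+1}(i,h')\le w'_k(i,k)+w'_k(k,h')$.
- $\alpha_h\le\beta$, because $y_h-t\le w_{k+1}(h,j)\le w'_k(h,k)+w'_k(k,j)$ and $m_k$ divides $\alpha_h$.
- $\alpha\le\beta$, by the choice of $z$ and because $c\le w'_k$.

We may thus take $y_k$ to be the smallest upper bound or, if there is none, a sufficiently large multiple of $m_k$.

For $k=0$, (7) says that $y$ is a potential, that $z-y_i\le w(i,i)\le0$, and that $y_j-t\le w(j,j)\le0$. ∎

The second lemma evaluates (5) without enumerating $D$ values of $t$. Deppert, Jansen and Klein decide the feasibility of harmonic "fuzzy" congruences by projecting sets of residues from the largest modulus downwards [4]. We apply the same order of projection to an objective function. The points at which this function can jump depend on $j$ but not on $i$, so they can be sorted once for a whole column.

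**Lemma 5.** *Let $K$ be a nonempty set of $O(n)$ indices. For $k\in K$, let $p_k\in\mathbb Z$, $c_k\in\mathbb Z_\infty$ and $m_k\in\{\mu_1,\dots,\mu_L\}$, where $\mu_1\mid\dots\mid\mu_L$. After $O(Ln\log n)$ operations of preprocessing that do not depend on the $c_k$, the value*
$$V:=\max_{t\in\mathbb Z}\ \min_{k\in K}\bigl(c_k-((t-p_k)\bmod m_k)\bigr)$$
*can be computed in $O(Ln)$ operations.*

*Proof.* Let $g_\ell(t)$ be the minimum of the terms with $m_k=\mu_\ell$, or $+\infty$ if there are none. Put $E_{L+1}:=+\infty$ and, for $\ell=L,\dots,1$,
$$H_\ell(t):=\sup\{\,E_{\ell+1}(t')\mid t'\equiv t\ (\mathrm{mod}\ \mu_\ell)\,\},\qquad E_\ell:=\min(g_\ell,H_\ell).$$
Since $g_1,\dots,g_\ell$ all have period $\mu_\ell$,
$$\sup_t\min(g_1,\dots,g_\ell,E_{\ell+1})(t)=\sup_t\min(g_1,\dots,g_{\ell-1},E_\ell)(t).$$
Hence $V=\sup_tE_1(t)$.

Call $f\colon\mathbb Z\to\mathbb Z_\infty$ a *$\mu$-saw* if

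1. $f$ has period $\mu$;
2. $t+f(t)$ is nondecreasing;
3. $f(t)=f(t-1)-1$ whenever $t$ is congruent modulo $\mu$ to none of the $p_k$.

The constant $+\infty$ and the functions $c-((t-p_k)\bmod\mu)$ are $\mu$-saws. So are finite minima and maxima of $\mu$-saws. Every $\mu$-saw satisfies
$$f(t)=\max_{k\in K}\bigl(f(p_k)-((t-p_k)\bmod\mu)\bigr).\tag{8}$$
Indeed, properties 1 and 2 show that $f(t)$ is at least each term. Property 3 gives equality for a $k$ that minimizes $(t-p_k)\bmod\mu$.

We claim that $E_\ell$ is a $\mu_\ell$-saw and that
$$H_\ell(t)=\max_{k\in K}\bigl(E_{\ell+1}(p_k)-((t-p_k)\bmod\mu_\ell)\bigr).\tag{9}$$
We use downward induction. For $\ell=L$, both sides of (9) are $+\infty$. For $\ell<L$, apply (8) to $E_{\ell+1}$. As $t'$ ranges over the class of $t$ modulo $\mu_\ell$, the least value of $(t'-p_k)\bmod\mu_{\ell+1}$ is $(t-p_k)\bmod\mu_\ell$, because $\mu_\ell\mid\mu_{\ell+1}$. This proves (9). It follows that $H_\ell$, and therefore $E_\ell$, is a $\mu_\ell$-saw.

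By (8), $V=\max_kE_1(p_k)$. So it is enough to compute the values $E_\ell(p_h)$, for $h\in K$, one level at a time. The preprocessing computes and sorts the residues $\rho_k:=p_k\bmod\mu_\ell$ for each $\ell$. With $e_k:=E_{\ell+1}(p_k)+\rho_k$, equation (9) becomes
$$H_\ell(p_h)=\max\Bigl\{\max_{\rho_k\le\rho_h}e_k,\ \max_{\rho_k>\rho_h}e_k-\mu_\ell\Bigr\}-\rho_h,$$
where an empty maximum is omitted. One sweep of prefix maxima and one of suffix maxima give these values for all $h$ in $O(n)$ operations.

The values $g_\ell(p_h)$ satisfy the same formula with minima in place of maxima, on taking $e_k:=c_k+\rho_k$ if $m_k=\mu_\ell$ and $e_k:=+\infty$ otherwise. Each level therefore costs $O(n)$. ∎

*Proof (of Theorem 2).* Apply Lemma 4 with $c=w^\star$. This gives the criterion for a potential to exist. For $t\in\mathbb Z$, the inequality $t\le a+\lfloor b-t\rfloor_m$ holds exactly when some $s\in m\mathbb Z$ satisfies $t-a\le s\le b-t$, that is, when $t\le\tau_m(a,b)$. Substituting (6) into (1) therefore gives (4). The satisfiability criterion is Theorem 1(a). Substituting (6) into (2) gives (5), since every term has period $D$.

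Computing $w^\star$ takes $O(n^3)$ operations, and computing all the $u_i$ takes $O(n^2)$. To evaluate (5), fix $j$ and let
$$K:=\{\,k\in\mathcal N\cup\{o\}\mid w^\star(k,j)<+\infty\,\}.$$
This set contains $j$, and the terms with $k\notin K$ are infinite. For $k\in K$, the term in (5) has the form required by Lemma 5, with
$$p_k:=-w^\star(k,j),\qquad c_k:=w^\star(i,k)+w^\star(k,j).$$
Only the $c_k$ depend on $i$. Column $j$ thus costs $O(Ln\log n+Ln^2)$, and the total is $O(Ln^3)$. ∎

*Remark 1. (Size of the numbers.)* Both algorithms can be run on integers of magnitude $O(n(W+D))$.

For the upper bound, note that rounding only lowers values and does not change which entries are finite. So a finite value $w_k(p,q)$ or $f^k_{pq}(t)-t$ is at most the corresponding entry of the ordinary Floyd–Warshall algorithm, and hence at most $2nW$.

For the lower bound, suppose that a potential exists, and sort its coordinates. If two consecutive values differ by more than $W+D$, subtracting $D$ from all values above the gap gives another potential. By repetition, some potential has all its coordinates within $R:=2n(W+D)$ of each other. Hence every valid weight is at least $-R$. Translating this potential by a multiple of $D$ also gives $f^k_{pq}(t)-t\ge-R-D$. If a smaller value ever appears, the algorithm can return $\bot$ at once.

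A consequence of [2] is that integer tight closure costs no more than all-pairs shortest paths (APSP). This remains true for every fixed set of moduli. To state a numerical bound we use [1, Theorem 2]: on a word RAM, APSP in directed graphs with no negative cycle and with integer weights of magnitude $n^{O(1)}$ can be solved deterministically in $O(n^{2.9995})$ time. Any faster APSP algorithm may be substituted.

**Theorem 3.** *The tight closure of a harmonic graph can be computed with $L+D$ APSP computations on $O(n)$ nodes and $O(Dn^2)$ further operations. If $W$ and $D$ are polynomial in $n$, this takes $O(Dn^{2.9995})$ time.*

*For each fixed $D$, and without the harmonic assumption, $O(1)$ such computations and $O(n^2)$ further operations suffice. For polynomial $W$, this takes $O(n^{2.9995})$ time.*

*Proof.* We alternate rounding and closure, as in [15]. Start with $c:=w$. For $\ell=1,\dots,L$, round $c(p,q)$ down to a multiple of $\mu_\ell$ whenever $m_p,m_q\ge\mu_\ell$, and then replace $c$ by its shortest-path closure. These steps preserve validity, so we return $\bot$ if there is a negative cycle. The weights stay bounded as in Remark 1.

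Negative cycles can be detected even if the APSP routine assumes that there are none. Run it within its time bound, let $\delta$ be its output, and put $\pi_p:=\min_q\delta(p,q)$. Then test whether $\pi$ is finite and $\pi_p-\pi_q\le c(p,q)$ for all $p,q$. The run finishes and passes this test exactly when there is no negative cycle.

Let $k_\ell$ be the number of nodes of modulus at most $\mu_\ell$, with $k_0:=0$. We show by induction that $c\le w_{k_\ell}$ after round $\ell$. Put $k:=k_{\ell-1}$. After the rounding step, $c\le w'_k$. The finite entries $w'_k(p,q)$ with $p,q\ge k$ are multiples of $\mu_\ell$, and the pivots $k,\dots,k_\ell-1$ preserve this property. The remaining roundings at these pivots therefore change nothing. So every finite entry of $w_{k_\ell}$ is the $w'_k$-weight of a path, and it is at least the corresponding entry of the closure of $c$.

Thus the final $c$ is valid and $c\le w^\star$. By Lemma 4, for each $t\in\{0,\dots,D-1\}$ the matrix $(F_{ij}(t))$ is a min-plus product, which is one APSP computation on a graph with three layers. We finish as in the proof of Theorem 1(c). The stated bounds follow because $L\le D$.

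For arbitrary moduli, consider a variable $v$ of modulus $m$. Give it modulus 1 and, for each $r\in\{0,m,\dots,D-m\}$, add a variable $v_r\equiv r\pmod D$ with $0\le v-v_r\le D-m$. Such a $v_r$ exists unless $v$ is congruent modulo $D$ to one of $r-m+1,\dots,r-1$. So all the $v_r$ exist exactly when $m\mid v$. The new system is harmonic and has at most $(D+1)n$ variables, and the first part applies to it. ∎

For large $D$ there is an obstacle to such a reduction. In the *3-Orthogonal Vectors* problem one is given sets $A,B,C\subseteq\{0,1\}^d$, each of size $N$. The question is whether some $a\in A$, $b\in B$ and $c\in C$ satisfy $a_eb_ec_e=0$ in every coordinate $e$. We know of no algorithm for it that runs in $N^{3-\varepsilon}d^{O(1)}$ time with $\varepsilon>0$.

**Theorem 4.** *Let $0<\varepsilon\le1$. Suppose that tight closure can be computed in $O(n^{3-\varepsilon})$ time for graphs with moduli in $\{1,D\}$ and $D,W\le n$. Then 3-Orthogonal Vectors can be solved in $O((Nd)^{3-\varepsilon})$ time.*

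*Proof.* Write $C=\{c^0,\dots,c^{N-1}\}$. Take integer variables $p_a$ for $a\in A$ and $q_b$ for $b\in B$. Also take variables $s_{h,e}\equiv h\pmod N$ for $0\le h<N$ and $1\le e\le d$. Whenever $c^h_e=1$, impose
$$s_{h,e}-p_a\le-1\quad\text{if }a_e=1,\qquad\qquad q_b-s_{h,e}\le N-1\quad\text{if }b_e=1.$$
There are $n=N(d+2)$ variables, and $W\le2N$ once the residues are removed. The system is satisfied by taking every $p_a$ large and every $q_b$ small. We claim that $\sup(q_b-p_a)\ge0$ exactly when $(a,b,c^h)$ is an orthogonal triple for some $h$.

Suppose that a solution has $p_a\le q_b$, and let $h:=p_a\bmod N$. If $a_e=b_e=c^h_e=1$, then $s_{h,e}+1\le p_a\le s_{h,e}+N-1$. This contradicts $p_a\equiv s_{h,e}\pmod N$, so the triple is orthogonal.

Conversely, given an orthogonal triple $(a,b,c^h)$, set $p_a=q_b=h$. A variable $s_{h',e}$ that is constrained by both $p_a$ and $q_b$ has $h'\ne h$. It therefore has an admissible value in $[h-N+1,\,h-1]$. Every other $s_{h',e}$ is bounded by $p_a$ and $q_b$ on at most one side, so it has an admissible value too. Finally, take the remaining $p$-variables large and the remaining $q$-variables small.

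The answer can thus be read from $N^2$ entries of the tight closure. ∎

## 5 Conclusion and Future Work

We have extended the tight closure theorem of Bagnara, Hill and Zaffanella to octagonal systems with unary congruences and rational variables. The cost is $O(Ln^3)$ operations for harmonic moduli and $O(Dn^3)$ for arbitrary ones. It is cubic whenever the number of harmonic moduli is bounded, however large these moduli are.

Of the congruence domains suggested in [2], this covers the non-relational one. The relational ones make satisfiability NP-hard already with modulus 2. To see this, write the literals of a clause $\ell_1\vee\ell_2\vee\ell_3$ as $v$ or $1-v$, where $v\in\{0,1\}$. The clause holds exactly when there are integers $c$ and $p$ with
$$0\le c\le2,\qquad c+\ell_1\ge1,\qquad 0\le p\le\ell_2,\qquad c-\ell_3\le1,\qquad c\equiv p\pmod 2.$$

We leave open whether the factor $L$ can be removed from Theorem 2, and how quickly the closure can be updated after one constraint is added.
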